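# Training Near Initialization in the Ordered Phase: A Sharp Threshold at χ₁ = 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory predicts that a very deep random network is untrainable throughout the ordered phase, $\chi_1<1$. We determine exactly how much of this phase the prediction covers. We consider bounded smooth activations, a fixed set of inputs of equal norm, width a large power of the depth $L$, and training that stays near initialization. For every value $\chi_1\in(1/3,1)$ we construct an activation and an i.i.d. Gaussian initialization from which gradient descent, applied to the centered and rescaled output, fits arbitrary labels in $\mathrm{poly}(L)$ steps. The correlation depth scale of such a network can be shorter than one layer. With an average pooling readout, $O(L)$ steps reach any fixed accuracy, at any dropout rate. The constant $1/3$ is optimal. When $\chi_1\le 1/3$, whatever the activation, the inputs collapse exponentially fast even after every weight matrix is moved by a small constant fraction of its operator norm.

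## 1 Introduction

Poole et al. (2016) showed that wide random networks have an ordered phase and a chaotic phase, separated by a line $\chi_1=1$. Schoenholz et al. (2017) attached two depth scales to these networks: $\xi_q$ for the magnitude of one signal and $\xi_c$ for the correlation between two. They found $\xi_q$ to be short for tanh and proposed $\xi_c$ as a universal bound on trainable depth. On this view, arbitrarily deep networks must be initialized at the edge of chaos and cannot use dropout.

Later work has supported the ordered half of this picture. At infinite width the neural tangent kernel (Jacot et al., 2018) degenerates exponentially fast when $\chi_1<1$ (Hayou et al., 2019). Xiao et al. (2020) found that chaotic networks can still memorize, but that ordered ones have a condition number of order at least $\chi_1^{-L}/L$. The polynomial training guarantee of Allen-Zhu et al. (2019) is for ReLU networks at $\chi_1=1$, and finite width $N$ shifts the edge of chaos by only $O(1/N)$ at positive bias (Caesar, 2026). The dropout barrier was developed further by Pretorius et al. (2018) and Fernandez Sarmiento (2026).

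In this paper we show that a divergence of $\xi_q$ alone is enough for training. We then prove that $\xi_q$ can diverge at a given $\chi_1$ if and only if $\chi_1>1/3$. Finally, we prove that for $\chi_1\le1/3$ no network near the initialization separates the inputs. All statements about training concern actual networks of polynomial width, with no mean field approximation and no assumption that forward and backward weights are independent.

Two earlier ideas are close to ours. Roberts et al. (2022) identify the slope of the variance map as the growth factor of perturbations parallel to the signal, and they tune both it and $\chi_1$ to one. Yang (2020a,b) shows that gradient independence fails for readouts such as average pooling, and gives the correction at fixed depth and infinite width. Our contributions are to show that this correction sustains training at arbitrary depth, even for a zero-mean readout where it vanishes at infinite width, and to find the exact limit of the effect.

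## 2 Background

Call $\phi$ *admissible* if it is smooth and nonconstant, and it and each of its derivatives are bounded. Fix an admissible $\phi$, constants $\sigma_w,\sigma_b>0$, and a keep probability $\rho\in(0,1]$. The network is

$$z^l=W^lh^{l-1},\qquad h^0=(\sigma_wx,\ \sigma_b),\qquad h^l=\Big(\frac{y^l}{\sqrt N},\ \sigma_b\Big),\qquad y_i^l=\frac{\sigma_w}{\rho}m_i^l\phi(z_i^l),$$

with $z^l\in\mathbb R^N$ for $1\le l\le L$. The masks $m_i^l$ are i.i.d. Bernoulli$(\rho)$. The parameters $\theta=(W^1,\dots,W^L)$ have i.i.d. $\mathcal N(0,1)$ entries, and all of them are trained. The last column of $W^l$ holds the biases, and $\bar W^l$ denotes the other columns. At initialization this is the network of Schoenholz et al. We write

$$D^l=\frac{\sigma_w}{\rho}\,\mathrm{diag}\big(m^l_i\phi'(z_i^l)\big).$$

The data are fixed distinct inputs $x_1,\dots,x_P$ of equal norm, with a label vector $t\in\mathbb R^P$. A *pass* is an input together with a sequence of masks.

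With $g\sim\mathcal N(0,1)$, the mean field variance obeys

$$q^1=|h^0|^2,\qquad q^{l+1}=V(q^l),\qquad V(q)=\frac{\sigma_w^2}{\rho}\mathbb E\,\phi(\sqrt q g)^2+\sigma_b^2.$$

As usual we assume that $q^l$ has a limit $q^*$. Put

$$\chi(q)=\frac{\sigma_w^2}{\rho}\mathbb E\,\phi'(\sqrt qg)^2,\qquad \chi_1=\chi(q^*),\qquad \chi_q=V'(q^*).$$

Then $\xi_q^{-1}=-\log|\chi_q|$. In the ordered phase $\xi_c^{-1}\ge-\log(\rho\chi_1)$, with equality when $\rho=1$. We consider two kinds of ordered network:

- *contracting*: $\chi_1<1$ and $|\chi_q|<1$;
- *marginal*: $\chi_1<1$, $\chi_q=1$, and the inputs are scaled so that $q^1=q^*$.

For two passes $a,b$, mean field expectations at layer $l$ treat $(z_a,z_b)$ as centered Gaussians with variances $q^l$ and covariance $q^l_{ab}$. Here $q^1_{ab}=\langle h_a^0,h_b^0\rangle$ and $q^{l+1}_{ab}=\mathbb E[y_ay_b]+\sigma_b^2$. We also need

$$\lambda^l_{ab}=\mathbb E[D_aD_b],\qquad B^l_{ab}=\mathbb E[D_ay_aD_by_b].$$

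By Cauchy–Schwarz, $|\lambda^l_{ab}|\le\chi(q^l)$.

Throughout, $L\to\infty$ and $N=\lceil L^\kappa\rceil$, where $\kappa$ is any fixed number above an absolute constant $\kappa_0$. Positive constants $c,C$ may depend on anything fixed, but not on $L$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le L^{C_0}Y$ for large $L$ with an absolute exponent $C_0$. We take $\kappa_0$ so large that each of the finitely many bounds $O_\prec(N^{-\gamma})$, $\gamma>0$, used below tends to zero. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/L$.

## 3 The Range of the Two Depth Scales

For tanh one has $\phi\phi''\le0$, which forces $\chi_q\le\chi_1$. For general activations the constraint is much weaker. It is a form of the uncertainty principle (see Appendix 7.1).

**Result 1.** *Every admissible network satisfies*

$$-\tfrac12<\chi_q<\chi_1+\sqrt{\chi_1^2+\chi_1}.\tag{1}$$

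*Conversely, for every $\rho$, every pair of positive numbers $(\chi_1,\chi_q)$ satisfying (1) is attained by an admissible network with $q^*=1$ and $\mathbb E\phi''(g)>0$.*

The right side of (1) equals one at $\chi_1=1/3$. So every network with $\chi_1\le1/3$ is contracting, while marginal networks exist for every $\chi_1\in(1/3,1)$. Without dropout their correlation depth scale can be any number above $1/\log3\approx0.91$.

The nearly extremal activations are truncations of $e^{z^2/6}$, but familiar units also give marginal networks. The logistic function $1/(1+e^{\nu-z})$ does so for all large $\nu$, with $\chi_1\to1/2$ as $\nu\to\infty$.

## 4 Gradient Backpropagation

Let $F$ be a scalar function of $z^L$ and put $\delta^l=\partial F/\partial z^l$, so that $\nabla_{W^l}F=\delta^l(h^{l-1})^T$. We track the size of $\delta^l$ and its component along the signal,

$$n_l=|\delta^l|,\qquad p_l=\frac{\langle z^l,\delta^l\rangle}{\sqrt N\,|h^{l-1}|^2}.$$

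**Result 2.** *In a contracting or marginal network, for two passes with independent masks, w.o.p. for all $l<L$,*

$$p_l=V'(q^l)\,p_{l+1}+O_\prec(N^{-1/2}n_{l+1}),\tag{2}$$

$$\langle\delta^l_a,\delta^l_b\rangle=\lambda^l_{ab}\langle\delta_a^{l+1},\delta_b^{l+1}\rangle+B^l_{ab}\,p_{l+1,a}\,p_{l+1,b}+O_\prec(N^{-1/2}n_{l+1,a}n_{l+1,b}).\tag{3}$$

The derivation is in Appendices 7.3 and 7.4. The first term of (3) is the gradient covariance recurrence of Schoenholz et al. The second arises because the two directions of propagation share their weights.

For a zero-mean readout, $p_L$ is of order $N^{-1/2}$, so the second term is invisible at infinite width. In a marginal network, however, the multiplier in (2) is one. The second term then persists while the contribution from the output decays exponentially. Near the input it is multiplied by $B^1$, which has full rank on the data.

## 5 Trainability

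We begin with the lower bound (see Appendix 7.6). For scale, a hidden weight matrix has operator norm close to $2\sqrt N$.

**Result 3.** *Suppose the network is contracting, as is always the case when $\chi_1\le1/3$. Fix $\vartheta$ with $\max(\sqrt{\chi_1},|\chi_q|)<\vartheta<1$, and use one random mask sequence for all inputs. There are $c,C>0$ such that w.o.p. every network with $\max_l\|W'^l-W^l\|_{\rm op}\le c\sqrt N$ satisfies*

$$|z'^L(x_a)-z'^L(x_b)|\le C\sqrt N\,\vartheta^L\qquad\text{for all }a,b.$$

Thus any readout with a $\mathrm{poly}(L)$ Lipschitz constant makes the same prediction on all inputs, up to $e^{-cL}$. This remains true if its initial value is subtracted. With dropout, the shared mask is a coupling that shows the same for the distributions of the predictions. No algorithm that stays in this neighborhood can fit nonconstant labels, however long it runs.

Marginal networks behave differently. The first output unit, $z_1^L$, is the usual linear readout with zero-mean Gaussian weights. We center and rescale it as in Chizat et al. (2019).

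**Result 4.** *Take any marginal network without dropout, and let*

$$f(x;\theta)=N\big(z_1^L(x;\theta)-z_1^L(x;\theta_0)\big).$$

*Run gradient descent from $\theta_0$ on $\frac12\sum_a(f(x_a;\theta)-t_a)^2$ with learning rate $\eta_0/N^2$, where $\eta_0$ is a small constant. With probability $1-O(1/L)$, the vector of residuals after $s$ steps satisfies*

$$|r_s|\le e^{-cs/(NL^2)}|t|\qquad\text{for all }s.$$

The derivation is in Appendix 7.8. The training time is polynomial in $L$, although the infinite-width kernel of the same architecture is exponentially ill conditioned.

### 5.1 Dropout

Dropout does not move the threshold. To show this we use average pooling, which makes $p_L$ of order one. This readout also trains faster, and it needs only a constant offset in place of centering (see Appendix 7.9).

**Result 5.** *Take any marginal network with $\rho\in(0,1]$ and $\mu=\mathbb E\phi''(\sqrt{q^*}g)\ne0$, and let*

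$$f=N^{1/3}\Big(\frac1N\sum_i\phi(z_i^L)-\mathbb E\phi(\sqrt{q^*}g)\Big).$$

*Run gradient descent on the same loss, drawing fresh independent masks for each example at each step, with learning rate $\eta_0N^{1/3}/L$ for a small constant $\eta_0$. Then w.o.p. the residuals, evaluated with these fresh masks, satisfy*

$$|r_s|\le e^{-cs/L}|t|+N^{-1/7}\qquad\text{for all }s\le L^2.$$

In Results 4 and 5 the parameters move by at most $N^{1/5}$ in Euclidean norm, well inside the neighborhood of Result 3. By Result 1, the threshold $1/3$ is therefore sharp at every dropout rate.

## 6 Discussion

Among ordered networks whose inputs sit at a fixed point with $\chi_q\le1$, training near initialization at arbitrary depth is possible exactly when $\xi_q=\infty$, with the readouts described above. The value of $\chi_1$ rules this out for every admissible activation only when $\chi_1\le1/3$. Ordered tanh networks are always contracting, so these results agree with the experiments of Schoenholz et al.

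Several questions remain. Like the edge of chaos, marginality requires tuning. Our training results are in the lazy regime, say nothing about test error, and use a width exponent that we have not optimized. We have not treated a zero-mean readout together with dropout. The lower bound does not cover algorithms that move the weights by more than a small constant fraction of their norm.

## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- L. Fernandez Sarmiento. Dropout universality: scaling laws and optimal scheduling at the edge-of-chaos. arXiv:2605.21648, 2026.
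- S. Hayou, A. Doucet, J. Rousseau. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654, 2019.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
- A. Pretorius, E. Van Biljon, S. Kroon, H. Kamper. Critical initialisation for deep signal propagation in noisy rectifier neural networks. NeurIPS, 2018.
- D. Roberts, S. Yaida, B. Hanin. *The Principles of Deep Learning Theory*. Cambridge University Press, 2022.
- S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
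- L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.
- G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020a.
- G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020b.

## 7 Appendix

From Section 7.2 on, the network is contracting or marginal. We use freely that $\sigma_b\le|h^l|\le C$, that the entries of $y^l$ and $D^l$ are bounded, and that $\|W^l\|\le3\sqrt N$ w.o.p. Unmarked matrix norms are operator norms.

### 7.1 The range of $(\chi_1,\chi_q)$

**Result:** Result 1 holds, as does the claim about logistic units.

**Derivation:** Put $\psi(g)=\sigma_w\phi(\sqrt{q^*}g)/\sqrt{\rho q^*}$. Then

$$A:=\mathbb E\psi^2=1-\sigma_b^2/q^*<1,\qquad \chi_1=\mathbb E\psi'^2>0,\qquad\chi_q=\mathbb E[g\psi\psi'].$$

Gaussian integration by parts gives $\mathbb E[g^2\psi^2]=A+2\chi_q$, so $\chi_q>-1/2$. Cauchy–Schwarz gives

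$$\chi_q^2\le\chi_1(A+2\chi_q)<\chi_1(1+2\chi_q),$$

which implies (1).

Conversely, let the target values be $(\chi_1,\chi_q)=(u,v)$, so that $v^2<u(1+2v)$. For a function with $\mathbb E[g\phi\phi']>0$, put

$$R=\frac{\mathbb E\phi'^2}{\mathbb E[g\phi\phi']},\qquad S=\frac{\mathbb E\phi^2}{\mathbb E[g\phi\phi']}.$$

The choice $\sigma_w^2=\rho v/\mathbb E[g\phi\phi']$ and $\sigma_b^2=1-vS$ gives $V(1)=1$, $\chi_q=v$ and $\chi_1=vR$. We therefore need $R=u/v$ and $S<1/v$.

For $0<s<1/2$, the function $e^{sg^2/2}$ has $R=s$ and $S=1/s-2$. Choose

$$\frac v{1+2v}<s<\min\Big(\frac12,\frac uv\Big).$$

Then $R<u/v$, $S<1/v$ and $\mathbb E\phi''=\mathbb E[(g^2-1)\phi]>0$. These strict inequalities survive multiplication by a smooth cutoff at a large radius, which makes the function admissible.

Now add $(\alpha/k)\sin(kg)$ and let $k\to\infty$. Uniformly for bounded $\alpha$, the quantities $\mathbb E\phi^2$, $\mathbb E[(g^2-1)\phi]$ and $\mathbb E[g\phi\phi']=\frac12\mathbb E[(g^2-1)\phi^2]$ change by $o(1)$. By the Riemann–Lebesgue lemma, $\mathbb E\phi'^2$ increases by $\alpha^2/2+o(1)$. For large $k$, the intermediate value theorem gives an $\alpha$ with $R=u/v$.

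For the logistic function, $e^\nu\phi$ and $e^\nu\phi'$ converge to $e^g$ and are dominated by it. Hence $R,S\to1/2$, and we may take $v=1$. ∎

### 7.2 The forward pass

**Result:** Take two passes whose masks are independent or equal. Let $G(z_a,z_b,m_a,m_b)$ be a fixed function, smooth in $z$, which together with its first two derivatives is $O(1+|z|^2)$. Put $\epsilon_0=L^4N^{-1/2}$. Then w.o.p., in every layer, the average of $G$ over the neurons and the Gram matrix of $h_a^{l-1},h_b^{l-1}$ are within $\epsilon_0$ of their mean field values.

**Derivation:** Given the earlier layers, the pairs $(z^l_{i,a},z^l_{i,b})$ are i.i.d. Gaussian with that Gram matrix as covariance. By Bernstein's inequality, each average is within $\epsilon=LN^{-1/2}$ of its conditional mean, except with probability $2e^{-cL^2}$.

Let $e_l$ and $e_l'$ be the errors in the diagonal and off-diagonal entries of the Gram matrix. By Gaussian integration by parts, $\mathbb E[y_ay_b]$ has bounded first and second derivatives in the covariance, and its derivative in the off-diagonal entry is $\mathbb E[D_aD_b]$. Thus

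$$e_{l+1}\le|V'(q^l)|e_l+Ce_l^2+\epsilon,\qquad e'_{l+1}\le\chi(q^l)e'_l+C(e_l+e_l'^2)+\epsilon,$$

with $e_1=e_1'=0$. In both kinds of network, products of consecutive factors $|V'(q^l)|$ or $\chi(q^l)$ are uniformly bounded. Induction gives $e_l\le CL\epsilon$ and $e'_l\le CL^2\epsilon$, the quadratic terms staying below $\epsilon$. Finally, the conditional mean of $G$ is Lipschitz in the covariance. ∎

Below we work on the event that this holds for the finitely many functions $G$ that appear.

### 7.3 Backpropagation for one input

**Result:** Fix a pass, a layer $k$, and a vector $\delta^k$ that is a deterministic function of $z^k$. For $l<k$ put $w^l=N^{-1/2}(\bar W^{l+1})^T\delta^{l+1}$ and $\delta^l=D^lw^l$. Then

$$w^l=N^{-1/2}\big(p_{l+1}y^l+n_{l+1}(g^l-\zeta_ly^l)\big),\tag{4}$$

where, given the forward pass and $\delta^{l+1}$, the vector $g^l$ is standard Gaussian and $\zeta_l$ is centered Gaussian with variance $O(1/N)$.

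Let $\epsilon_0\le\epsilon\le1$. With probability at least $1-CLe^{-c\epsilon^2N}$ given the forward pass, for all $l<k$,

$$p_l=V'(q^l)p_{l+1}+O(\epsilon n_{l+1}),\qquad n_l\le\big(\sqrt{\chi(q^l)}+C\epsilon\big)n_{l+1}+C|p_{l+1}|.\tag{5}$$

In the contracting case, for any $\vartheta_0>\max(\sqrt{\chi_1},|\chi_q|)$ and a small enough constant $\epsilon$, this implies

$$n_l\le C\vartheta_0^{k-l}n_k.\tag{6}$$

In the marginal case, for $\epsilon\le1/L$ and $\omega=(1+\sqrt{\chi_1})/2$, it implies

$$n_l\le\omega^{k-l}n_k+C(|p_k|+\epsilon n_k)\le C'n_k.\tag{7}$$

**Derivation:** We use Gaussian conditioning, as in Bolthausen (2014) and Yang (2020b). Condition on the masks, on all weights other than $W^{l+1}$, and on $z^{l+1}=W^{l+1}h^l$. This determines the forward pass and $\delta^{l+1}$, and leaves $W^{l+1}$ standard Gaussian on the orthogonal complement of $h^l$. Hence

$$(W^{l+1})^T\delta^{l+1}=\sqrt N p_{l+1}h^l+n_{l+1}\Big(\hat g-\frac{\langle\hat g,h^l\rangle}{|h^l|^2}h^l\Big)$$

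for a standard Gaussian $\hat g\in\mathbb R^{N+1}$. The first $N$ coordinates give (4).

By Section 7.2 we have $|p_l|\le Cn_l$ and

$$N^{-1}\langle z^l,D^ly^l\rangle=q^lV'(q^l)+O(\epsilon_0),\qquad N^{-1}\|D^l\|_F^2=\chi(q^l)+O(\epsilon_0).$$

Gaussian concentration shows that, except with probability $Ce^{-c\epsilon^2N}$,

$$|\zeta_l|\le\epsilon,\qquad|\langle z^l,D^lg^l\rangle|\le\epsilon N,\qquad|D^lg^l|\le\|D^l\|_F+\epsilon\sqrt N.$$

Substituting (4) in the definitions of $p_l$ and $n_l$ gives (5). The choice $\epsilon=\epsilon_0$ gives (2).

By (5), the pair $(|p_l|,n_l)$ is bounded entrywise by the matrix

$$\begin{pmatrix}|V'(q^l)|&C\epsilon\\ C&\sqrt{\chi(q^l)}+C\epsilon\end{pmatrix}$$

applied to $(|p_{l+1}|,n_{l+1})$. In the contracting case with $\epsilon$ small, all but boundedly many of these matrices are dominated by one matrix of spectral radius below $\vartheta_0$. This gives (6).

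In the marginal case, $n_l\le\omega n_{l+1}+C|p_{l+1}|$. The quantity $|p_l|+C\epsilon n_l/(1-\omega)$ therefore grows by a factor of at most $1+O(\epsilon)$ per layer. Since $\epsilon\le1/L$, we get $|p_l|\le C(|p_k|+\epsilon n_k)$ with a larger $C$. Summing the geometric series for $n_l$ gives (7). ∎

### 7.4 Backpropagation for two inputs

**Result:** Equation (3) holds. When $\rho=1$ this includes $a=b$.

In a marginal network, form the $P\times P$ matrices $Q^l=(q^l_{ab})$, $\lambda^l$ and $B^l$, using independent masks on the diagonal as well. They are positive semidefinite, and the entrywise product $Q^1\circ B^1$ is positive definite.

**Derivation:** Write $W=W^{l+1}$ and drop the index $l+1$ from $\delta,p,n$. Let $\Pi$ project onto the span of $h_a^l,h_b^l$. With $W''$ an independent copy of $W$, put $\tilde W=W(I-\Pi)+W''\Pi$. This is a standard Gaussian matrix, independent of both forward passes and of $\delta_a,\delta_b$. We have

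$$W^T\delta_a=\sqrt Np_ah_a^l+\tilde W^T\delta_a+e\langle We,\delta_a\rangle-\Pi W''^T\delta_a,$$

where $e$ is a unit vector in the span that is orthogonal to $h_a^l$, or zero if the span is a line.

The vector $\delta_a$ depends on $W$ only through $Wh_a^l$. Given the other weights and the masks, it is therefore independent of $We$. So the last two terms have norm $\prec n_a$ w.o.p. Up to an error of norm $\prec n_aN^{-1/2}$,

$$\delta_a^l=N^{-1/2}D_a^l(p_ay_a^l+G_a),$$

and likewise for $b$. Conditionally, the pairs $(G_{i,a},G_{i,b})$ are i.i.d. centered Gaussians whose covariance is the Gram matrix of $\delta_a,\delta_b$. Take the inner product, apply Bernstein's inequality to the terms containing $G$, and apply Section 7.2 to the remaining averages. This gives (3).

By Mehler's formula, the mean field expectation of $H(z_a)H(z_b)$ is $\sum_j\hat H_j^2(q^l_{ab}/q^*)^j$, where the $\hat H_j$ are the Hermite coefficients of $H(\sqrt{q^*}\,\cdot)$. The Schur product theorem and induction on $l$ give positive semidefiniteness.

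For $B^1$, the function $H$ is a multiple of $\phi\phi'$. It is bounded and nonconstant, so infinitely many $\hat H_j$ are nonzero. The matrix $Q^1/q^*$ has unit diagonal. Its other entries lie in $(-1,1)$, because the inputs are distinct and $\sigma_b>0$. Its entrywise powers thus tend to the identity, and some term in the expansion of $Q^1\circ B^1$ is positive definite. ∎

### 7.5 Jacobians near initialization

**Result:** Fix a pass. In the marginal case let $\tau=N^{-1/4}$. In the contracting case let $\tau$ be a small constant, depending on the $\vartheta$ of Result 3. Consider all matrices $W'^l$, and all diagonal matrices $D'^l$ with entries bounded by $\sigma_w\|\phi'\|_\infty/\rho$, such that

$$\|W'^l-W^l\|\le\tau\sqrt N,\qquad\|D'^l-D^l\|_F\le\tau\sqrt N.$$

Put $J'_{k,l}=(N^{-1/2}\bar W'^kD'^{k-1})\cdots(N^{-1/2}\bar W'^{l+1}D'^l)$. Then w.o.p., for all such choices at once,

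$$\|J'_{k,l}\|\le C\vartheta^{k-l}\ \ \text{(contracting)},\qquad\|J'_{k,l}\|\prec1\ \ \text{(marginal)}.\tag{8}$$

Moreover, if $\max_l\|W'^l-W^l\|\le R$, the perturbed pre-activations satisfy

$$|z'^l-z^l|\le CR\ \ \text{(contracting, }R\le c\sqrt N),\qquad|z'^l-z^l|\prec R\ \ \text{(marginal, }R\le N^{1/5}).\tag{9}$$

**Derivation:** The grouping of coordinates and the use of sparse vectors follow Allen-Zhu et al. (2019). Let $M_{k,l}=\partial z^k/\partial y^l$, so that $w^l=M_{k,l}^T\delta^k$. In the contracting case take $\vartheta_0<\vartheta$ and $\epsilon$ as in (6). In the marginal case take $\vartheta_0=1$ and $\epsilon=1/L$.

*Operator norms.* Divide the coordinates of layer $k$ into $O(\epsilon^{-2})$ groups of size at most $c'\epsilon^2N$. The unit sphere of each group has a $\frac12$-net with at most $5^{c'\epsilon^2N}$ points. For small $c'$, a union bound gives (6) or (7) for all net points. Since $|w^l|\le3n_{l+1}$, Cauchy–Schwarz over the groups gives

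$$\|M_{k,l}\|\le C\epsilon^{-1}\vartheta_0^{k-l}.\tag{10}$$

*Small submatrices.* Let $S,S'$ be sets of at most $\tau N$ coordinates, and let $\delta^k$ belong to a $\frac12$-net of unit vectors supported on $S$. There are at most $e^{CN\tau\log(1/\tau)}$ such choices. For each choice, $|\zeta_l|\le1$ and $|g^l_{S'}|\le2\tau^{1/4}\sqrt N$, except with probability $Ce^{-c\sqrt\tau N}$. Also $n_{l+1}\le C/\epsilon$ by (10). A union bound and (4) show that every $S\times S'$ submatrix of $M_{k,l}$ has norm at most $C\tau^{1/4}/\epsilon$.

The diagonal matrix $E^l=D'^l-D^l$ has bounded entries, and at most $\tau N$ of them exceed $\sqrt\tau$ in absolute value. Splitting it into its large and small entries gives

$$\|E^kM_{k,l}E^l\|\le C\epsilon^{-1}\min(\vartheta_0^{k-l},\tau^{1/4}).\tag{11}$$

*Products.* Set $\vartheta=1$ in the marginal case. Form $L\times L$ block matrices: $\mathbf D$ and $\mathbf E$ are block diagonal with blocks $D^l$ and $E^l$, and $\mathbf W$ has $\bar W^{l+1}/(\vartheta\sqrt N)$ in position $(l+1,l)$. Then $\mathbf M=(I-\mathbf{WD})^{-1}\mathbf W$ has blocks $\vartheta^{l-k}M_{k,l}$, and

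$$(I-\mathbf{WD}')^{-1}=(I+\mathbf{ME})\big(I-(\mathbf{ME})^2\big)^{-1}(I+\mathbf{MD}).$$

Sum (10) and (11) over block diagonals. In the contracting case, $\|\mathbf M\|\le C$ and $\|\mathbf{EME}\|\to0$ as $\tau\to0$, uniformly in $L$. In the marginal case, $\|\mathbf M\|\prec1$ and $\|\mathbf{EME}\|\prec N^{-1/16}$.

In both cases $\|(\mathbf{ME})^2\|\le1/2$, so the displayed inverse has norm $O(1)$ or $O_\prec(1)$ respectively. Since $\|(\mathbf W'-\mathbf W)\mathbf D'\|\le C\tau$, a Neumann series gives the same bound for $(I-\mathbf W'\mathbf D')^{-1}$. Its blocks are $\vartheta^{l-k}J'_{k,l}$, which proves (8).

*Pre-activations.* We have $|z'^1-z^1|\le CR$ and

$$z'^{l+1}-z^{l+1}=N^{-1/2}\bar W^{l+1}D'^l(z'^l-z^l)+(W'^{l+1}-W^{l+1})h'^l,$$

where $D'^l$ now contains the secant slopes of $z\mapsto y$. These satisfy $\|D'^l-D^l\|_F\le C|z'^l-z^l|$, and the last term has norm at most $CR$. If (9) holds up to layer $l$, then (8) applies to these secant matrices. Unrolling the recurrence from layer $1$ bounds $|z'^{l+1}-z^{l+1}|$ by $CR\sum_j\|J'_{l+1,j}\|$. This gives (9) at layer $l+1$ with the same constants. ∎

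### 7.6 Collapse in contracting networks

**Result:** Result 3 holds.

**Derivation:** With a shared mask, the map $q_{ab}^l\mapsto q_{ab}^{l+1}$ sends $q^l$ to $q^{l+1}$ and has Lipschitz constant at most $\chi(q^l)$. Hence $q^l-q^l_{ab}\to0$. By Section 7.2, for any $c>0$ there is a fixed $l_1$ such that w.o.p. $|z_a^l-z_b^l|\le c\sqrt N$ for $l_1\le l\le L$.

By (9), both $z_a'^l$ and $z_b'^l$ then lie within $Cc\sqrt N$ of $z_a^l$. Their difference obeys

$$z_a'^{l+1}-z_b'^{l+1}=N^{-1/2}\bar W'^{l+1}D'^l(z_a'^l-z_b'^l),$$

where the secant matrices satisfy $\|D'^l-D_a^l\|_F\le Cc\sqrt N$. For small $c$, the bound (8) for pass $a$ applies from layer $l_1$ to layer $L$. It bounds the final difference by $C\vartheta^{L-l_1}\sqrt N$. ∎

### 7.7 Stability of gradients

**Result:** Fix a pass in a marginal network. Let $F$ be either $z_1^L$ or $N^{-1/2}\sum_i\big(\phi(z_i^L)-\mathbb E\phi(\sqrt{q^*}g)\big)$. Then w.o.p. $|\nabla F(\theta_0)|\prec1$, and

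$$|\nabla F(\theta)-\nabla F(\theta_0)|\prec N^{-1/2}|\theta-\theta_0|\qquad\text{whenever }|\theta-\theta_0|\le N^{1/5}.\tag{12}$$

**Derivation:** By (7), $n_l\le C$, which gives the first claim. By (4), $\|w^l\|_\infty\prec N^{-1/2}$.

Stack the $\delta^l$ into one vector $\boldsymbol\delta$. It solves $\boldsymbol\delta=\iota+\mathbf{DW}^T\boldsymbol\delta$, where $\iota$ has last block $\partial F/\partial z^L$ and all other blocks zero. Let primes denote values at $\theta$, and put $R=|\theta-\theta_0|$. Then

$$(I-\mathbf D'\mathbf W'^T)(\boldsymbol\delta'-\boldsymbol\delta)=(\iota'-\iota)+(\mathbf D'-\mathbf D)\mathbf W^T\boldsymbol\delta+\mathbf D'(\mathbf W'-\mathbf W)^T\boldsymbol\delta.$$

Each term on the right has norm $\prec R/\sqrt N$. For the first, this follows from (9). For the second, (9) gives $\|\mathbf D'-\mathbf D\|_F\prec R$, and the blocks of $\mathbf W^T\boldsymbol\delta$ are the $w^l$. For the third, $\|\mathbf W'-\mathbf W\|\le R/\sqrt N$.

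By (8), the matrix on the left has an inverse of norm $\prec1$. So $|\delta'^l-\delta^l|\prec R/\sqrt N$. Also $|h'^l-h^l|\prec R/\sqrt N$ by (9). Since $\nabla_{W^l}F=\delta^l(h^{l-1})^T$, we obtain (12). ∎

### 7.8 Training with a Gaussian readout

**Result:** Let $F_a=z_1^L(x_a)$ in a marginal network without dropout. With probability $1-O(1/L)$, the initial kernel $\hat\Theta_{ab}=\langle\nabla F_a,\nabla F_b\rangle$ satisfies

$$\frac{c}{NL^2}I\preceq\hat\Theta\preceq CI,\tag{13}$$

and the conclusion of Result 4 holds.

**Derivation:** Here $n_L=1$ and $p_L\prec N^{-1/2}$. So (7) with $\epsilon=\epsilon_0$ gives $n_l\le\omega^{L-l}+O_\prec(N^{-1/2})$. This proves the upper bound in (13). Since $N$ is polynomial in $L$, it also gives $n_2\prec N^{-1/2}$.

*The radial component survives.* Fix an input and let $J=\partial z^L/\partial z^2$. Then $\sqrt N|h^1|^2p_2=(Jz^2)_1$. Write $Jz^2=N^{-1/2}\bar W^Lv$, where $v$ is independent of $W^L$. Given $v$, the number $(Jz^2)_1$ is centered Gaussian with variance $|v|^2/N$.

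To bound $|v|$ from below, apply Section 7.3 to the auxiliary vector $\tilde\delta^L=z^L/\sqrt N$. It has $\tilde p_L=1+o(1)$ and $\tilde n_L=O(1)$. By (5) and (7), $\tilde p_2=1+o(1)$, which means

$$\langle Jz^2,z^L\rangle=(q^*+o(1))N.$$

Thus $3|v|\ge|Jz^2|\ge c\sqrt N$ w.o.p. Gaussian anti-concentration and a union bound now give $|p_{2,a}|\ge1/(L\sqrt N)$ for all $a$, with probability $1-O(1/L)$.

*The kernel.* Each layer contributes a positive semidefinite matrix to $\hat\Theta$. By (3), the first layer contributes

$$q_{ab}^1\lambda^1_{ab}\langle\delta^2_a,\delta_b^2\rangle+p_{2,a}\,(Q^1\circ B^1)_{ab}\,p_{2,b}+O_\prec(N^{-3/2}).$$

By Section 7.4, the first matrix is positive semidefinite and the second is at least $cI/(NL^2)$. The error is of smaller order. This proves (13).

*Descent.* We follow the argument of Oymak and Soltanolkotabi (2019). Let $\mathcal J$ be the Jacobian of $(f(x_a;\theta))_a$ with respect to $\theta$. By (13), at $\theta_0$ its singular values lie in $[2\sigma,CN]$, where $\sigma=c\sqrt N/L$. By (12), it varies by $O_\prec(1)\le\sigma/4$ on the ball of radius $3|t|/\sigma$ around $\theta_0$.

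A step with learning rate $\eta=\eta_0/N^2$ inside this ball changes the residual $r$ to $r'=r-\eta\bar{\mathcal J}\mathcal J^Tr$, where $\bar{\mathcal J}$ is the average Jacobian along the step. Since $|\mathcal J^Tr|\ge\sigma|r|$, we have $\langle\bar{\mathcal J}^Tr,\mathcal J^Tr\rangle\ge\frac34|\mathcal J^Tr|^2$. For small $\eta_0$ it follows that

$$|r'|^2\le|r|^2-\eta|\mathcal J^Tr|^2\le(1-\eta\sigma^2)|r|^2.$$

The first inequality also bounds the length of the step by $2(|r|-|r'|)/\sigma$. So the completed steps have total length at most $2|t|/\sigma$. The next step has length at most $C\eta N|t|\le|t|/\sigma$. By induction the iterates never leave the ball. Finally, $\eta\sigma^2$ is a constant multiple of $1/(NL^2)$. ∎

### 7.9 Training with dropout

**Result:** Result 5 holds.

**Derivation:** Let $F$ be the pooled function of Section 7.7, so that $f=\beta F$ with $\beta=N^{-1/6}$. Draw all $O(L^2)$ mask sequences in advance, and let $F_{s,a}$ be the function of $\theta$ for example $a$ at step $s$. By a union bound, the preceding sections apply to all these passes and pairs of passes.

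Section 7.2 gives $F_{s,a}(\theta_0)\prec1$. With Gaussian integration by parts it also gives $p_L=\mu+O_\prec(N^{-1/2})$. By (2) and (7), the same estimate holds for every $p_l$. Define

$$\tilde Q^L_{ab}=\mathbb E[\phi'(z^L_a)\phi'(z^L_b)],\qquad\tilde Q^l=\lambda^l\circ\tilde Q^{l+1}+\mu^2B^l,\qquad\Theta=\sum_{l=1}^LQ^l\circ\tilde Q^l.$$

Since $|\lambda^l_{ab}|\le\chi_1<1$, the entries of $\tilde Q^l$ are bounded. By Section 7.4, every summand of $\Theta$ is positive semidefinite and the first dominates $\mu^2Q^1\circ B^1$. Hence $cI\preceq\Theta\preceq CL\,I$.

By (3) and (12), for $u\neq s$ and any $\theta,\theta'$ within $N^{1/5}$ of $\theta_0$,

$$\langle\nabla F_{s,a}(\theta),\nabla F_{u,b}(\theta')\rangle=\Theta_{ab}+O_\prec(N^{-3/10}).\tag{14}$$

Put $\eta=\eta_0/L$, with $\eta_0$ so small that $\eta\Theta\preceq I$. The iterates are

$$\theta_s=\theta_0-\frac\eta\beta\sum_{u<s}\sum_br_{u,b}\nabla F_{u,b}(\theta_u).$$

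Suppose inductively that $|r_u|\le|t|+1$ and $|\theta_u-\theta_0|\le N^{1/5}$ for all $u<s$, where $s\le L^2$. Then $|\theta_s-\theta_0|\prec N^{1/6}$, so $\theta_s$ also lies in the ball. Integrating $\nabla F_{s,a}$ along the segment from $\theta_0$ to $\theta_s$ and using (14) gives

$$r_s=-t-\eta\Theta\sum_{u<s}r_u+e_s,\qquad|e_s|\prec N^{-1/6}.$$

Thus $r_0-e_0=-t$ and $r_s-e_s=(I-\eta\Theta)(r_{s-1}-e_{s-1})-\eta\Theta e_{s-1}$. It follows that

$$|r_s|\le(1-c/L)^s|t|+\sum_{u\le s}|e_u|\le e^{-cs/L}|t|+N^{-1/7}.$$

This closes the induction. ∎
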